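# A Staircase of Optimal Regret Rates for Deterministic Action Selection in Contextual Bandits with Linear Payoff Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much of the work of exploration a deterministic learner can move from action selection to model updating. The update may use unlimited time and memory, but it passes only $m$ real parameters to the selection step, and contexts may depend on the past. With $K$ actions in dimension $d$, greedy selection takes $Kd$ parameters and LinUCB takes about $Kd^2/2$. We determine the optimal regret in between, and find that it forms an infinite staircase. If $m$ is a fraction $\mu$ of LinUCB's count, with $1-1/j<\mu<1-1/(j+1)$, and $d$ and $K$ are large, then the optimal regret over $T$ iterations is $\tilde\Theta(T^{(j+1)/(2j+1)})$. The upper bounds come from a new polynomial-time algorithm. The lower bounds hold for every semialgebraic family of selection rules. In particular, LinUCB's parameter count is optimal for $\tilde{\mathcal O}(\sqrt T)$ regret, including the leading constant. We also find the staircase for a shared weight vector, the optimal exponent when rules are measured in bits, and nearly matching bounds on selection time.

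**Keywords:** contextual bandit, action selection, upper confidence bound, lower bound

## 1. Introduction

A learner in the *contextual bandit problem* alternates between two steps. In *action selection*, it maps the current context to an action. In *model updating*, it processes the reward of that action and prepares for the next context. The two steps often have very different budgets. A news site must choose an article while the page loads, but it can retrain its model in the background.

Chou et al. (2014) proposed to exploit this asymmetry. The LinUCB algorithm (Li et al., 2010; Chu et al., 2011) explores by evaluating a quadratic form for every action at selection time. The LinPRGreedy algorithm of Chou et al. instead feeds optimistic pseudo-rewards to the update, and then selects greedily with linear scores. It is deterministic, selects much faster than LinUCB, and was competitive in experiments, but it came without a regret guarantee.

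That proposal raises a general question. *If the update is free, how small can a deterministic selection rule be, and how much regret does each saving cost?*

We answer this question for adaptively chosen contexts. We measure a rule by the number of real parameters that it receives from the update. When this number is a fraction $\mu$ of what LinUCB uses, and the dimension and number of actions are large, the optimal dependence of the regret on $T$ is as follows, up to logarithmic factors.

| Range of $\mu$ | $(0,\frac12)$ | $(\frac12,\frac23)$ | $(\frac23,\frac34)$ | $(1-\frac1j,\,1-\frac1{j+1})$ |
|---|---|---|---|---|
| One weight vector per action | $T^{2/3}$ | $T^{3/5}$ | $T^{4/7}$ | $T^{(j+1)/(2j+1)}$ |
| One shared weight vector | $T$ | $T^{3/4}$ | $T^{2/3}$ | $T^{(j+1)/(2j)}$ |

The first row is the model of Chou et al. In it, $\mathcal O(d^2+Kd)$ parameters already give regret $\tilde{\mathcal O}(T^{2/3})$. The exponent cannot be improved until the rule is half the size of LinUCB's, and it then falls in jumps. Saving any fixed percentage of LinUCB's parameters costs a polynomial factor in $T$, whatever the update does.

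The staircase has a geometric explanation. We show that a deterministic rule with low regret must approximate the uncertainty ellipsoids of the actions. An ellipsoid with $j$ distinct axis lengths takes up to about $(1-1/j)d^2/2$ parameters. The budget therefore determines how many scales of uncertainty the rule can tell apart, and this number determines the exponent.

Section 2 sets up the problem and reviews related work. Section 3 derives the algorithm and its regret bound, and Section 4 proves the matching lower bound. Section 5 treats shared weights, selection time and finite precision. Section 6 concludes.

## 2. Preliminaries

Vectors and matrices are written in bold, $\|\cdot\|$ is the Euclidean or spectral norm, and $[K]=\{1,\dots,K\}$. There are $K\ge2$ actions with unknown vectors $\mathbf u_a\in\mathbb R^d$, where $\|\mathbf u_a\|\le1$. In iteration $t\in[T]$, the environment presents a context $\mathbf x_t$ with $\|\mathbf x_t\|\le 1$, which may depend on the past. The learner selects $a_t$ and observes only its reward. The reward of action $a$ lies in $[0,1]$ and has conditional mean $\mathbf u_a^\top\mathbf x_t$. The regret is

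$$\mathrm{regret}(T)=\sum_{t=1}^T\Big(\max_a\mathbf u_a^\top\mathbf x_t-\mathbf u_{a_t}^\top\mathbf x_t\Big).$$

A *rule* is a map from contexts to actions. A *family with $m$ parameters* is a map $\pi:\mathbb R^m\times\mathbb R^d\to[K]$ whose level sets are semialgebraic, that is, finite Boolean combinations of polynomial inequalities. Any program that performs a bounded number of arithmetic operations, square roots and comparisons defines such a family.

A *learner using $\pi$* computes $\boldsymbol\omega_t\in\mathbb R^m$ as an arbitrary deterministic function of $T$ and the first $t-1$ iterations, and selects $a_t=\pi(\boldsymbol\omega_t,\mathbf x_t)$. Thus $\pi$ is fixed code, and $\boldsymbol\omega_t$ is what the update passes to it. Let $R_\pi(T)$ be the infimum, over these learners, of the worst-case expected regret.

We say that the *optimal regret with $m$ parameters* is $\tilde\Theta(T^\alpha)$ if some family has $R_\pi(T)=\tilde{\mathcal O}(T^\alpha)$ and every family has $R_\pi(T)=\Omega(T^\alpha)$. In rates written in terms of $T$ alone, constants may depend on $d$, $K$ and $\pi$.

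Our thresholds involve the numbers

$$N_j(d)=\max\Big\{\sum_{i<l}d_id_l:\ d_1+\dots+d_j=d,\ d_i\in\mathbb Z_{\ge0}\Big\}.$$

For fixed $j$ we have $N_j(d)=(1-1/j)d^2/2+\mathcal O(1)$. Also $N_1(d)=0$, $N_2(d)=\lfloor d^2/4\rfloor$ and $N_d(d)=d(d-1)/2$.

We next recall the existing algorithms. Suppressing the index $t$, let

$$\mathbf Q_a=\mathbf I+\sum_{s<t:\,a_s=a}\mathbf x_s\mathbf x_s^\top,\qquad \mathbf w_a=\mathbf Q_a^{-1}\sum_{s<t:\,a_s=a}r_s\mathbf x_s,$$

where $r_s$ is the observed reward. Put $\beta=1+\frac12\sqrt{2\ln(KT)+d\ln(1+T/d)}$, and define the uncertainty ellipsoid and its width by

$$C_a=\{\mathbf v:\mathbf v^\top\mathbf Q_a\mathbf v\le\beta^2\},\qquad c_a(\mathbf x)=\max_{\mathbf v\in C_a}\mathbf v^\top\mathbf x=\beta\sqrt{\mathbf x^\top\mathbf Q_a^{-1}\mathbf x}.$$

Theorem 2 and Lemma 11 of Abbasi-Yadkori et al. (2011), applied to each action, give two facts about any learner. With probability at least $1-1/T$,

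$$|(\mathbf w_a-\mathbf u_a)^\top\mathbf x|\le c_a(\mathbf x)\quad\text{for all }t,\ a,\ \mathbf x.\tag{1}$$

Moreover, it always holds that

$$\sum_{t=1}^Tc_{a_t}(\mathbf x_t)^2\le\Lambda:=2\beta^2Kd\ln(1+T/d).\tag{2}$$

LinUCB maximizes $\mathbf w_a^\top\mathbf x+c_a(\mathbf x)$. It uses $Kd(d+3)/2$ parameters and has regret at most $2\sqrt{\Lambda T}$ under (1). LinPRGreedy maximizes a linear score and uses $Kd$ parameters.

Intermediate rules have been built by matrix sketching (Kuzborskij et al., 2019). Their guarantees depend on the spectrum of the contexts and can become linear in $T$ (Wen et al., 2026). Janz et al. (2026) show that linear ensemble sampling needs an ensemble of size $\Omega(d)$. These results concern particular algorithms, whereas our lower bounds cover all rules of a given size and all updates.

Two other lines of work are close in spirit. Hanneke et al. (2021) ask how simple an online learner's predictors can be under full information. Chase and Mehalel (2024) study deterministic learners with unrestricted predictors in the apple tasting model of Helmbold et al. (2000). Our hard instances borrow the uninformative safe action of that model.

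Determinism matters here. Thompson sampling (Agrawal and Goyal, 2013) attains $\tilde{\mathcal O}(\sqrt T)$ with greedy selection, but it needs fresh random weights that are hidden from the environment. Our results quantify what is lost without such randomness.

## 3. Linear Tiered Upper Confidence Bound

We start with an example showing why greedy selection is not enough.

**Proposition 1** *Let $d\ge2$. Every deterministic learner that maximizes linear scores, breaking ties in a fixed order, has regret at least $T/16$ on some noiseless instance. This includes LinPRGreedy with any parameter setting.*

**Proof** Use the contexts $(1,y)/\sqrt2$ with $y\in\{-1,0,1\}$, padded with zeros. Action 1 has reward $3/8+\xi y/4$ for an unknown sign $\xi$, and all other actions have reward $1/2$.

If the current rule selects action 1 at $y=0$, present $y=0$, which costs $1/8$. Otherwise, since the region where action 1 is selected is convex, the rule avoids action 1 at one of $y=\pm1$. Present that context, which costs $1/8$ if $y=\xi$. No observation depends on $\xi$, so the regret averaged over $\xi$ is at least $T/16$. ∎

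A rule must therefore be able to recognize the contexts on which it is uncertain. Our algorithm, Linear Tiered Upper Confidence Bound (LinTUCB), does this in two stages. One test, shared by all actions, detects large uncertainty. A coarse ellipsoid for each action handles the rest.

**Sharing one test among all actions.** Every compact set that spans $\mathbb R^d$ contains a basis in which each of its elements has coefficients in $[-2,2]$. Such an approximate *barycentric spanner* can be found with $\mathcal O(d^2\log d)$ linear optimizations over the set (Awerbuch and Kleinberg, 2008).

Take a spanner $\mathbf v_1,\dots,\mathbf v_d$ of $\bigcup_aC_a$. We call these vectors *probes*, and label each $\mathbf v_i$ with an action $\ell_i$ such that $\mathbf v_i\in C_{\ell_i}$. Let $\mathbf V$ have rows $\mathbf v_i^\top$, and let $\mathbf z=\mathbf V\mathbf x$. Then

$$c_{\ell_i}(\mathbf x)\ge|z_i|\ \text{ for all }i,\qquad c_a(\mathbf x)\le2\|\mathbf z\|_1\le2\sqrt d\,\|\mathbf z\|\ \text{ for all }a.\tag{3}$$

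A large coordinate of $\mathbf z$ thus names an uncertain action, and a small $\mathbf z$ certifies that all actions have small width.

**Rounding the ellipsoids to $j$ tiers.** Let $\mathbf A_a=\beta(\mathbf V^{-\top}\mathbf Q_a^{-1}\mathbf V^{-1})^{1/2}$. Then $c_a(\mathbf x)=\|\mathbf A_a\mathbf z\|$, and (3) gives $\|\mathbf A_a\|\le g:=2\sqrt d$.

Fix $\kappa\ge1$. Form $\hat{\mathbf A}_a$ by keeping the eigenvectors of $\mathbf A_a$ and changing its eigenvalues. Those at most $g\kappa^{1-j}$ become zero, and the others are rounded up to the set $\{g\kappa^{-i}:0\le i\le j-2\}$. The result has at most $j$ distinct eigenvalues and satisfies

$$\|\mathbf A_a\mathbf z\|-g\kappa^{1-j}\|\mathbf z\|\ \le\ \|\hat{\mathbf A}_a\mathbf z\|\ \le\ \kappa\|\mathbf A_a\mathbf z\|.\tag{4}$$

**Storing the tiers.** Repeated eigenvalues save parameters, because no particular basis of an eigenspace has to be recorded.

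**Lemma 2** *A symmetric $d\times d$ matrix $\mathbf A$ with at most $j$ distinct eigenvalues can be stored in $N_j(d)+2d$ real numbers, from which $\|\mathbf A\mathbf z\|$ can be computed in $\mathcal O(N_j(d)+d)$ operations.*

**Proof** Let the multiplicities be $d_1,d_2,\dots$. The first eigenspace has dimension $d_1$, so it contains a unit vector supported on the first $d-d_1+1$ coordinates. A Householder reflection on these coordinates, or the identity, maps this vector to the first coordinate vector. Conjugating $\mathbf A$ by it splits off a $1\times1$ block. The remaining matrix has dimension $d-1$ and multiplicities $d_1-1,d_2,\dots$.

Repeat until the matrix is diagonal. Eigenspace $i$ uses $d_i$ reflections, each given by a vector of length $1+\sum_{l>i}d_l$. These take at most $d+N_j(d)$ numbers in total. The final diagonal takes $d$ more and also determines the multiplicities. To compute $\|\mathbf A\mathbf z\|$, apply the reflections, scale by the diagonal, and take the norm. ∎

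---

**Algorithm 1** Linear Tiered Upper Confidence Bound (LinTUCB)

Inputs: number of tiers $j$, ratio $\kappa\ge1$, threshold $\tau>0$. For $t=1,\dots,T$:

1. *Update.* Compute the weights $\mathbf w_a$, the labeled probes $(\mathbf v_i,\ell_i)$, and the matrices $\hat{\mathbf A}_a$ in the form of Lemma 2. Pass these and $\tau$ to the selection step.
2. Observe $\mathbf x_t$ and compute $\mathbf z=\mathbf V\mathbf x_t$.
3. If $\|\mathbf z\|_\infty>\tau$, select $a_t=\ell_i$ for an $i$ that maximizes $|z_i|$.
4. Otherwise, select an action that maximizes the score $S_a=\mathbf w_a^\top\mathbf x_t+\|\hat{\mathbf A}_a\mathbf z\|$.
5. Receive the reward of $a_t$.

---

We state the next lemma for general scores, so that it can be reused in Section 5.

**Lemma 3** *Assume (1), and assume that $\mathbf v_i\in C_{\ell_i}$ for all $i$. Suppose that whenever Step 4 is reached, the scores satisfy*

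$$c_a(\mathbf x_t)-\gamma\le S_a-\mathbf w_a^\top\mathbf x_t\le\kappa c_a(\mathbf x_t)+\gamma\quad\text{for all }a.$$

*Then $\mathrm{regret}(T)\le\Lambda/\tau^2+(1+\kappa)\sqrt{\Lambda T}+2\gamma T$.*

**Proof** An action selected in Step 3 has $c_{a_t}(\mathbf x_t)>\tau$. By (2), this happens at most $\Lambda/\tau^2$ times, and each time costs at most 1. In Step 4, an optimal action $a^*$ satisfies

$$\mathbf u_{a^*}^\top\mathbf x_t\le S_{a^*}+\gamma\le S_{a_t}+\gamma\le\mathbf u_{a_t}^\top\mathbf x_t+(1+\kappa)c_{a_t}(\mathbf x_t)+2\gamma.$$

Sum over $t$, and apply the Cauchy–Schwarz inequality and (2). ∎

**Theorem 4** *For every $j\ge1$, LinTUCB uses a family with*

$$m=KN_j(d)+3Kd+d^2+d+1$$

*parameters and selects in $\mathcal O(m)$ operations. Its update takes polynomially many arithmetic operations and eigendecompositions. For suitable $\kappa$ and $\tau$, with probability at least $1-1/T$,*

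$$\mathrm{regret}(T)\le7\big(d^2\Lambda^jT^{j+1}\big)^{1/(2j+1)}.$$

**Proof** The weights take $Kd$ parameters, the labeled probes take $d^2+d$, the matrices take $K(N_j(d)+2d)$, and $\tau$ takes one.

Let $R=(d^2\Lambda^jT^{j+1})^{1/(2j+1)}$. If $T<\Lambda$, then $R\ge T$ and the bound is trivial. Otherwise, set $\tau=\sqrt{\Lambda/R}$ and $\kappa=R/\sqrt{\Lambda T}\ge1$. In Step 4 we have $\|\mathbf z\|\le\sqrt d\,\tau$. By (4), Lemma 3 applies with $\gamma=2d\tau\kappa^{1-j}$, and

$$\gamma T=2d\,\Lambda^{j/2}T^{(j+1)/2}R^{1/2-j}=2R.$$

The three terms of Lemma 3 are therefore at most $R$, $2R$ and $4R$. ∎

## 4. A Matching Lower Bound

The proof has two parts. We first show that a learner with low regret must have rules that approximate any given tuple of ellipsoids. We then show that a small family cannot supply such rules.

**The instances.** Let $L=K-1$ and $n=d-3$. Let $\mathbf s_1,\dots,\mathbf s_L$ be equally spaced points on the unit circle in $\mathbb R^2$. For $a\in[L]$ and $\mathbf y\in\mathbb R^n$ with $\|\mathbf y\|\le1$, define a context of *type* $a$ by

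$$\mathbf x(a,\mathbf y)=\tfrac12(1,\mathbf s_a,\mathbf y).$$

Given $0<\Delta\le1/32$ and vectors $\boldsymbol\theta_b\in\mathbb R^n$ of norm at most $1/32$, put

$$\mathbf u_K=(\tfrac12,\mathbf 0,\mathbf 0),\qquad\mathbf u_b=(\tfrac38-2\Delta,\ \tfrac18\mathbf s_b,\ 2\boldsymbol\theta_b)\quad\text{for }b\in[L].$$

All of these vectors have norm at most 1. Rewards are Bernoulli. The *safe* action $K$ always has mean $1/4$. On $\mathbf x(a,\mathbf y)$, action $b\in[L]$ has mean

$$\tfrac14-\Delta-\tfrac1{16}(1-\mathbf s_a^\top\mathbf s_b)+\boldsymbol\theta_b^\top\mathbf y\ \in\ [\tfrac1{16},\tfrac12].\tag{5}$$

If $b\ne a$, the penalty $\frac1{16}(1-\mathbf s_a^\top\mathbf s_b)$ is at least $\frac18\sin^2(\pi/L)\ge1/(2K^2)$.

Let $\mathbf M_1,\dots,\mathbf M_L$ be symmetric $n\times n$ matrices. A rule $f$ *fits* them *with slack* $\kappa$ if, for all $a\in[L]$ and $\|\mathbf y\|\le1$,

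$$\|\mathbf M_a\mathbf y\|\le1\ \Rightarrow\ f(\mathbf x(a,\mathbf y))=K,\qquad\quad\|\mathbf M_a\mathbf y\|>\kappa\ \Rightarrow\ f(\mathbf x(a,\mathbf y))\ne K.\tag{6}$$

**Lemma 5** *Suppose that $\|\mathbf M_a\|\le H$ for all $a$, that $nH^2\le T$, and that $0<\kappa\le\sqrt T$. If no rule available to a learner fits $\mathbf M_1,\dots,\mathbf M_L$ with slack $\kappa$, then the learner's worst-case expected regret $R$ satisfies*

$$R\ge\min\Big\{\frac{\kappa\sqrt T}{38400},\ \frac{T}{2K^2H^2}\Big\}.$$

**Proof** For each available rule, fix a pair $(a,\mathbf y)$ that violates (6). The learner's current rule is determined by the past, so the environment can present the corresponding context. Denote its pair by $(b_t,\mathbf y_t)$. Every iteration is then of one of two kinds:

- a *waste*, where $\|\mathbf M_{b_t}\mathbf y_t\|\le1$ and $a_t\ne K$;
- a *miss*, where $\|\mathbf M_{b_t}\mathbf y_t\|>\kappa$ and $a_t=K$.

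Set $\delta=1/(300\sqrt T)$ and $\Delta=\kappa\delta/4$. Draw $\boldsymbol\xi_1,\dots,\boldsymbol\xi_L$ independently and uniformly from $\{\pm1\}^n$. We compare two joint laws of these signs and the history. Under $\mathbb P_0$, every $\boldsymbol\theta_b$ is zero, so the signs are independent of the history. Under $\mathbb P_1$, we take $\boldsymbol\theta_b=\delta\mathbf M_b\boldsymbol\xi_b$. The hypotheses give $\Delta\le1/32$ and $\|\boldsymbol\theta_b\|\le1/32$.

Suppose that $R$ is smaller than the claimed minimum, whose first term equals $\Delta T/32$.

*There are many misses.* Under $\mathbb P_0$, each waste costs at least $\Delta$. Hence the expected number of misses is at least $T/2$. Let $Z$ count the misses with $\delta\,\boldsymbol\xi_{b_t}^\top\mathbf M_{b_t}\mathbf y_t\ge2\Delta$.

For a fixed vector $\mathbf q$, the variable $\boldsymbol\xi^\top\mathbf q$ is symmetric, with second moment $\|\mathbf q\|^2$ and fourth moment at most $3\|\mathbf q\|^4$. The Paley–Zygmund inequality gives $\Pr(\boldsymbol\xi^\top\mathbf q\ge\|\mathbf q\|/2)\ge3/32$. Since $2\Delta=\delta\kappa/2$, independence yields

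$$\mathbb E_0Z\ge3T/64.$$

*Little is learned.* Call an iteration *off-type* if $a_t\notin\{b_t,K\}$. Under $\mathbb P_0$, each one costs at least $1/(2K^2)$, so their expected number is at most $2K^2R\le T/H^2$.

Bernoulli distributions satisfy $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$, which is at most $18(p-q)^2$ in the range (5). The safe action has the same reward law under $\mathbb P_0$ and $\mathbb P_1$. The chain rule, followed by averaging over the signs, gives

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le18\delta^2\,\mathbb E_0\sum_{t:\,a_t\ne K}\|\mathbf M_{a_t}\mathbf y_t\|^2\le18\delta^2\Big(T+H^2\cdot\frac T{H^2}\Big)=\frac1{2500}.$$

Here a term with $a_t=b_t$ is at most 1 because the iteration is a waste, and an off-type term is at most $H^2$. By Pinsker's inequality, the total variation distance between the two laws is less than $1/64$.

*The misses are costly.* Since $0\le Z\le T$, we obtain $\mathbb E_1Z\ge T/32$. Under $\mathbb P_1$, each iteration counted by $Z$ has regret at least $\Delta$, by (5). So some choice of signs gives expected regret at least $\Delta T/32$, which is a contradiction. ∎

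The argument does not require the matrices $\mathbf M_a$ to be hidden from the learner. This is why an unlimited update does not help.

**Counting dimensions.** We use three standard facts (van den Dries, 1998, Chapters 2, 4 and 6).

- **(F1)** A set defined from semialgebraic sets by Boolean operations and quantifiers over real variables is semialgebraic.
- **(F2)** If $G\subseteq\mathbb R^p\times\mathbb R^q$ is semialgebraic, there is a semialgebraic map, defined on the projection of $G$ to $\mathbb R^p$, whose graph lies in $G$.
- **(F3)** The closure of the image of a semialgebraic map on a subset of $\mathbb R^p$ has dimension at most $p$.

We also use the identity $\|\mathbf P-\mathbf P'\|=\|(\mathbf I-\mathbf P)\mathbf P'\|$ for orthogonal projections of equal rank.

Fix $1\le j<n$, and fix positive integers $n_0,\dots,n_j$ that sum to $n$ and attain $N_{j+1}(n)$. Let $\mathcal F$ be the set of tuples $P=(\mathbf P_0,\dots,\mathbf P_j)$ of orthogonal projections that have these ranks and sum to $\mathbf I$. This is the flag manifold $O(n)/(O(n_0)\times\dots\times O(n_j))$, and

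$$\dim\mathcal F=\binom n2-\sum_i\binom{n_i}2=N_{j+1}(n).$$

Write $\mathbf P_{\le i}=\mathbf P_0+\dots+\mathbf P_i$. For $h\ge1$, define

$$\mathbf M(P,h)=\sum_{i=0}^jh^i\,\mathbf P_i\ \succeq\ \mathbf I.$$

**Lemma 6** *Let $\pi$ be a family with $m\le LN_{j+1}(n)-2$ parameters. There are $P^1,\dots,P^L\in\mathcal F$ and $\eta\in(0,1]$ such that, for every $h\ge1$, no rule $\pi(\boldsymbol\omega,\cdot)$ fits $\mathbf M(P^1,h),\dots,\mathbf M(P^L,h)$ with slack $\eta h$.*

**Proof** Let $G$ consist of all $(\boldsymbol\omega,h,\bar P^1,\dots,\bar P^L)$ with $h\ge1$ and $\bar P^a\in\mathcal F$ such that

$$\|\mathbf M(\bar P^a,h)\mathbf y\|\le1\ \Rightarrow\ \pi(\boldsymbol\omega,\mathbf x(a,\mathbf y))=K\qquad\text{for all }a\text{ and }\mathbf y.\tag{7}$$

By (F1) and (F2), there is a semialgebraic map $\phi(\boldsymbol\omega,h)\in\mathcal F^L$ that chooses a tuple satisfying (7) whenever one exists. By (F3), the closure of its image has dimension at most $m+1<\dim\mathcal F^L$. Hence there are $(P^a)\in\mathcal F^L$ and $\eta\in(0,1]$ such that every $(\bar P^a)$ in the image satisfies

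$$\max_{a\in[L]}\ \max_{0\le i<j}\ \|\mathbf P^a_{\le i}-\bar{\mathbf P}^a_{\le i}\|>\eta.\tag{8}$$

Suppose that $\pi(\boldsymbol\omega,\cdot)$ fits the matrices $\mathbf M(P^a,h)$ with slack $\eta h$. The first half of (6) shows that $(\bar P^a)=\phi(\boldsymbol\omega,h)$ is defined.

Fix $a$ and $i<j$, and let $\mathbf y$ be a unit vector in the range of $\bar{\mathbf P}^a_{\le i}$. Then $\|\mathbf M(\bar P^a,h)h^{-i}\mathbf y\|\le1$. By (7), the rule selects $K$ on $\mathbf x(a,h^{-i}\mathbf y)$. The second half of (6) now gives

$$\eta h\ \ge\ \|\mathbf M(P^a,h)h^{-i}\mathbf y\|\ \ge\ h\,\|(\mathbf I-\mathbf P^a_{\le i})\mathbf y\|.$$

Thus $\|\mathbf P^a_{\le i}-\bar{\mathbf P}^a_{\le i}\|\le\eta$ for all $a$ and $i$, which contradicts (8). ∎

**Theorem 7** *Let $1\le j\le d-4$, and let $\pi$ be any family with $m\le(K-1)N_{j+1}(d-3)-2$ parameters. There is $c_\pi>0$ such that*

$$R_\pi(T)\ge c_\pi\,T^{(j+1)/(2j+1)}\qquad\text{for all }T\ge d^2.$$

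**Proof** Apply Lemma 6 with $h=T^{1/(4j+2)}$, and then Lemma 5 with $H=h^j$ and $\kappa=\eta h$. The hypotheses hold because $nH^2\le n\sqrt T\le T$ and $\kappa\le\sqrt T$. Finally, $\kappa\sqrt T=\eta T^{(j+1)/(2j+1)}$ and $T/H^2=T^{(j+1)/(2j+1)}$. ∎

Theorems 4 and 7 together give our main result.

**Theorem 8** *For $1\le j\le d-4$, the optimal regret with $m$ parameters is $\tilde\Theta(T^{(j+1)/(2j+1)})$ whenever*

$$KN_j(d)+3Kd+d^2+d+1\ \le\ m\ \le\ (K-1)N_{j+1}(d-3)-2.$$

*In particular, if $1-1/j<\mu<1-1/(j+1)$, this holds for $m=\lfloor\mu Kd^2/2\rfloor$ and all sufficiently large $d$ and $K$.*

Taking $j=d-4$ in Theorem 7 shows that regret $T^{1/2+o(1)}$ requires

$$m\ge\tfrac12(K-1)(d-3)(d-4)-1.$$

This is a fraction $1-\mathcal O(1/K+1/d)$ of LinUCB's count. At the dimensions of the R6B data set used by Chou et al. ($d=136$, $K=30$), it is 254,561 parameters out of 283,560.

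Two extensions follow from the same proofs. First, (F1)–(F3) hold in every o-minimal expansion of the real field. By Wilkie (1996), the family may therefore also use exponentials and logarithms, which covers neural networks with ReLU or sigmoid units. Second, the environment of Lemma 5 looks only at the current rule. The lower bound therefore also holds for randomized updates, provided that the environment sees $\boldsymbol\omega_t$.

## 5. Variants of the Model

**A shared weight vector.** In the model of Chu et al. (2011), the context is a list of $K$ feature vectors in the unit ball of $\mathbb R^d$, and one unknown $\mathbf u$ determines all mean rewards. A rule receives the whole list. LinUCB now uses $d(d+3)/2$ parameters, and a different staircase appears.

**Theorem 9** *In the shared model, let $1\le j\le d-3$ and $N_j(d)+3d\le m\le N_{j+1}(d-2)-2$. The optimal regret with $m$ parameters is $\tilde\Theta(T^{(j+1)/(2j)})$.*

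**Proof** For the upper bound, keep a single ridge regression $(\mathbf Q,\mathbf w)$, for which (1) and (2) still hold. Round $\mathbf A=\beta\mathbf Q^{-1/2}$ to $j$ tiers with $g=\beta$. Use no probes, and select the feature vector $\mathbf x$ that maximizes $\mathbf w^\top\mathbf x+\|\hat{\mathbf A}\mathbf x\|$. This takes $N_j(d)+3d$ parameters. By (4) and the proof of Lemma 3, the regret under (1) is at most $(1+\kappa)\sqrt{\Lambda T}+2\beta\kappa^{1-j}T$. Take $\kappa=T^{1/(2j)}$.

For the lower bound, let $n=d-2$. Give action $K$ the features $\frac12(1,0,\mathbf 0)$, and give every other action the features $\frac12(0,1,\mathbf y)$. Let $\mathbf u=(\frac12,\frac12-2\Delta,2\boldsymbol\theta)$. The mean rewards are those of Section 4 with a single type and no off-type iterations. The proof of Lemma 5 therefore gives $R\ge\kappa\sqrt T/38400$, without the second term. Apply Lemma 6 with $L=1$, and take $h=(T/n)^{1/(2j)}$, $H=h^j$ and $\kappa=\eta h$. ∎

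**Selection time.** A rule with many parameters can still be fast if it reads only a few of them. To capture this, let the update build an arbitrary algebraic computation tree (Ben-Or, 1983) in each iteration. A node either branches on the sign of an available value, or performs an arithmetic operation or square root with at most one real constant as an operand. Leaves are labeled by actions. We charge only for the depth, so precomputed tables are free.

**Theorem 10** *Consider the model of Section 2 with $d\ge3$.*

*(i) Let $m<\lfloor(d-1)^2/4\rfloor$. Every deterministic learner that uses trees of depth at most $m$, or a family with $m$ parameters, has worst-case regret $\Omega(T)$. This holds even with noiseless rewards and contexts fixed in advance.*

*(ii) Trees of depth $\mathcal O(d^2+Kd+K\log\log T)$ suffice for regret $8d\sqrt{\Lambda T}$ with probability at least $1-1/T$.*

The proof is in Appendix A. For $K\le d$, precomputation can thus remove the factor $K$ from LinUCB's selection time of order $Kd^2$, up to the iterated logarithm, but it cannot remove the factor $d^2$. The tables in (ii) have size exponential in $K$. With a polynomial update, LinTUCB with $j=1$ selects in $\mathcal O(d^2+Kd)$ operations and has regret $\tilde{\mathcal O}(T^{2/3})$.

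**Finite precision.** Finally, we drop all structural assumptions and count bits. A *$B$-bit learner* chooses its rules deterministically from a set of at most $2^B$ arbitrary maps. This set may depend on $T$, and the update is again unrestricted.

**Theorem 11** *Consider the model of Section 2 with $d\ge5$. There are absolute constants $c,C>0$ such that the following hold.*

*(i) Let $\varepsilon=2^{-B/((K-1)N_2(d-3))}$. If $(\varepsilon T/K)^{2/3}\ge d$, every $B$-bit learner has worst-case expected regret at least $c\,(\varepsilon T/K)^{2/3}$.*

*(ii) Let $B\ge B_0:=C(d^2+Kd)\log_2T$ and $\varepsilon'=2^{-(B-B_0)/(KN_2(d))}$. For all sufficiently large $T$, some $B$-bit learner has expected regret $\tilde{\mathcal O}(\sqrt T+(\varepsilon'T)^{2/3})$.*

The proof is in Appendix B. With $B=bKd^2\log_2T$ for a fixed $b>0$, and the usual $\Omega(\sqrt T)$ lower bound, the optimal exponent tends to $\max\{\frac12,\frac23(1-4b)\}$ as $d$ and $K$ grow. The trade-off in bits is therefore a straight line, which reaches $\sqrt T$ at $b=1/16$.

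## 6. Conclusion

We have determined how the regret of a deterministic linear contextual bandit learner depends on the size of its selection rule when updating is free. The optimal exponents are $2/3,3/5,4/7,\dots$, with jumps at $1/2,2/3,3/4,\dots$ of LinUCB's parameter count. LinTUCB attains each of them, and the rate $\sqrt T$ needs essentially as many parameters as LinUCB uses.

The results have three limitations. Each jump is located only to within $\mathcal O(d^2+Kd)$ parameters. The bounds match in the exponent of $T$, but not in the factors involving $d$ and $K$, and the constant in Theorem 7 depends on the family and is not explicit. The intermediate lower bounds use adaptive contexts, and we do not claim them for contexts fixed in advance.

## Appendix A. Proof of Theorem 10

**Part (i).** Let $n=d-1$ and $k=\lceil n/2\rceil$. Use the contexts $\frac12(1,\mathbf y)$ with $\|\mathbf y\|\le1$. The *safe set* of a rule is the set of such $\mathbf y$ on which it selects $K$.

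A tree of depth $m$ has at most $J=3^m$ leaves. Each path uses at most $m$ constants, and apart from their values there are only finitely many possible paths. Hence every safe set is a union of at most $J$ *pieces*, each taken from one of finitely many fixed semialgebraic families with $m$ parameters. For a family $\pi$, the same holds with $J=1$.

**Lemma 12** *There are a $k$-dimensional subspace $E\subseteq\mathbb R^n$ and $\epsilon\in(0,1]$ such that no safe set both contains the unit ball of $E$ and lies within distance $\epsilon$ of $E$.*

**Proof** Fix $J(k-1)+1$ unit vectors in $\mathbb R^k$, any $k$ of which are linearly independent. Let $\sigma\in(0,1]$ be the least singular value among all matrices formed by $k$ of them.

Call a piece *thick* if it contains the columns of an $n\times k$ matrix $\mathbf Y$ with least singular value at least $\sigma$. In each of the finitely many families, use (F1) and (F2) to choose such a $\mathbf Y$ semialgebraically for every thick piece. The $k$-dimensional subspaces form a manifold of dimension $k(n-k)>m$. By (F3), there are a subspace $E$ and $\eta\in(0,1]$ such that the projection $\mathbf P_E$ is at distance more than $\eta$ from the projection onto the column span of every chosen $\mathbf Y$. Set $\epsilon=\eta\sigma/\sqrt k$.

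Suppose that a safe set has both properties. Embed the fixed vectors isometrically in $E$. One piece contains at least $k$ of them, so it is thick. The columns of its chosen $\mathbf Y$ lie within $\epsilon$ of $E$. If $\mathbf P'$ projects onto their span, then

$$\|\mathbf P_E-\mathbf P'\|=\|(\mathbf I-\mathbf P_E)\mathbf P'\|\le\|(\mathbf I-\mathbf P_E)\mathbf Y\|/\sigma\le\sqrt k\,\epsilon/\sigma=\eta,$$

which is a contradiction. ∎

Fix an orthonormal basis $(\mathbf f_i)$ of $E^\perp$. Draw $\boldsymbol\theta$ uniformly from the vectors $\pm\mathbf f_i/32$, and let $\Delta=\epsilon/(64\sqrt n)$. Take $\mathbf u_K=(\frac12,\mathbf 0)$ and $\mathbf u_b=(\frac12-2\Delta,2\boldsymbol\theta)$ for $b<K$, with noiseless rewards. By Lemma 12, one of the following contexts exists for the current rule, and the environment presents it.

- A point $\mathbf y\in E$ on which the rule does not select $K$. The reward is $1/4-\Delta$ and the regret is $\Delta$.
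- A point $\mathbf y$ at distance more than $\epsilon$ from $E$ on which the rule selects $K$. The reward is $1/4$. At least one of the at most $2n$ values of $\boldsymbol\theta$ has $\boldsymbol\theta^\top\mathbf y\ge2\Delta$, and so gives regret at least $\Delta$.

No reward depends on $\boldsymbol\theta$, so the whole context sequence can be computed in advance. The average regret over $\boldsymbol\theta$ is at least $\Delta T/(2n)$.

**Part (ii).** We rescale the ellipsoids by the estimated gaps before choosing probes. Weighing information against the gap in this way is in the spirit of Abe and Long (1999) and Russo and Van Roy (2014).

Let $\epsilon=d\sqrt{\Lambda/T}$. The tree computes $p_a$, the value $\mathbf w_a^\top\mathbf x$ clipped to $[0,1]$, and the gaps $\Delta_a=\max_bp_b-p_a$. By binary search, it finds the least $\hat\Delta_a\in\{\epsilon,2\epsilon,4\epsilon,\dots\}$ with $\hat\Delta_a\ge\Delta_a$. Then $\hat\Delta_a\le2\Delta_a+\epsilon$. These steps have depth $\mathcal O(Kd+K\log\log T)$.

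For every possible tuple $(\hat\Delta_a)$, the update precomputes a labeled spanner of $\bigcup_a\hat\Delta_a^{-1/2}C_a$. Using the appropriate spanner, the tree computes $\zeta=\max_i|\mathbf v_i^\top\mathbf x|$ in $\mathcal O(d^2)$ further steps. If $\zeta>\sqrt\epsilon/(2d)$, it selects the label of a maximizing probe. Otherwise, it selects an action with $\Delta_a=0$.

Write $c_a=c_a(\mathbf x)$. As in (3), every action $b$ satisfies

$$c_b\le2d\zeta\sqrt{\hat\Delta_b}\le\hat\Delta_b/2+2d^2\zeta^2\le\Delta_b+\epsilon/2+2d^2\zeta^2.$$

Under (1) we have $|p_b-\mathbf u_b^\top\mathbf x|\le c_b$ for all $b$. The regret of the selected action $a$ is therefore at most

$$\max_b(c_b-\Delta_b)+\Delta_a+c_a\le\epsilon/2+2d^2\zeta^2+\Delta_a+c_a.$$

If $\zeta\le\sqrt\epsilon/(2d)$, this is at most $\epsilon+c_a$. Otherwise $c_a^2\ge\zeta^2\hat\Delta_a$, which gives $\zeta^2\le c_a^2/\epsilon$ and $\Delta_a\le4d^2c_a^2/\epsilon$. In both cases, the regret is at most $\epsilon+6d^2c_a^2/\epsilon+c_a$. Summing with (2) gives

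$$\mathrm{regret}(T)\le T\epsilon+6d^2\Lambda/\epsilon+\sqrt{\Lambda T}\le8d\sqrt{\Lambda T}.\qquad∎$$

## Appendix B. Proof of Theorem 11

**Part (i).** Use the instances of Section 4, with $k=\lfloor n/2\rfloor$ and $q=k(n-k)=N_2(n)$. Let $\mathbf G_1,\dots,\mathbf G_L$ be independent standard Gaussian $n\times k$ matrices, and let $\mathbf P_a$ project onto the column span of $\mathbf G_a$. Put

$$H=\big(\sqrt T/(\varepsilon K^2)\big)^{1/3},\qquad\mathbf M_a=H\mathbf P_a,\qquad\kappa=\varepsilon H/4.$$

Consider a rule that fits $(H\mathbf P'_a)_{a\in[L]}$ with slack $\kappa$ for some rank-$k$ projections $\mathbf P'_a$, and fix these projections. The rule selects $K$ on $\mathbf x(a,\mathbf y)$ for every unit $\mathbf y$ in the kernel of $\mathbf P_a'$. If it also fits the random matrices $\mathbf M_a$, then (6) gives $\|\mathbf P_a(\mathbf I-\mathbf P'_a)\|\le\varepsilon/4$. Hence, in the Frobenius norm,

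$$\|(\mathbf I-\mathbf P'_a)\mathbf G_a\|_F\le(\varepsilon/4)\|\mathbf G_a\|_F\quad\text{for every }a.\tag{9}$$

For $s<1$, a rank-$q$ projection of a uniform unit vector in $\mathbb R^{nk}$ has squared length at most $sq/(nk)$ with probability at most $(es)^{q/2}$ (Dasgupta and Gupta, 2003, Lemma 2.2). Since $q\ge nk/2$, we may take $s=\varepsilon^2/8$. The event (9) thus has probability less than $\varepsilon^{Lq}=2^{-B}$.

By a union bound, there are matrices $\mathbf M_a$ that no available rule fits. Our choice of $H$ gives

$$\varepsilon H\sqrt T=T/(K^2H^2)=(\varepsilon T/K)^{2/3}\ge d.$$

In particular, $nH^2\le T$ and $\kappa\le\sqrt T$. Lemma 5 now gives the claim.

**Part (ii).** Let $H=\min\{T,1/\varepsilon'\}$. We follow Algorithm 1 with a different encoding.

*Weights and probes.* Round each $\mathbf w_a$ to Euclidean accuracy $1/T$. Each $C_a$ contains the ball of radius $\rho=1/\sqrt{1+T}$, so (3) gives $\rho\|\mathbf x\|\le2d\|\mathbf V\mathbf x\|_\infty$. Replace each probe by a grid point within distance $\rho/(8d)$ of $\mathbf v_i/2$. The new probe still lies in $C_{\ell_i}$. The new vector $\mathbf z$ of probe values has $\|\mathbf z\|_\infty\ge\frac14\|\mathbf V\mathbf x\|_\infty$, so $c_a(\mathbf x)\le8d\|\mathbf z\|$. Each stored entry takes $\mathcal O(\log T)$ bits.

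*Ellipsoids.* Define $\mathbf A_a$ with respect to the new probes, so that $c_a(\mathbf x)=\|\mathbf A_a\mathbf z\|$ and $\|\mathbf A_a\|\le8d$. Let $\mathbf W=\mathbf I+(H/(8d))^2\mathbf A_a^2$. After a permutation of the coordinates, Cholesky factorization with diagonal pivoting gives $\mathbf W=\mathbf U^\top\mathbf D^2\mathbf U$. Here $\mathbf U$ is unit upper triangular with entries in $[-1,1]$, and $\mathbf D$ is diagonal with $2H\ge D_1\ge\dots\ge D_d\ge1$.

Round each $D_i$ down to a power of two, $\hat D_i$. Let $\hat{\mathbf U}=(\mathbf I+\mathbf E)\mathbf U$, where $\mathbf E$ is strictly upper triangular and is chosen as follows. In each row $i$, going from left to right, pick $E_{il}$ with $|E_{il}|\le\hat D_l/(2d\hat D_i)$ so that $\hat U_{il}$ is an integer multiple of $\hat D_l/(d\hat D_i)$. Then $\|\hat{\mathbf D}\mathbf E\hat{\mathbf D}^{-1}\|\le1/2$, and therefore

$$\tfrac14\sqrt{\mathbf z^\top\mathbf W\mathbf z}\ \le\ \|\hat{\mathbf D}\hat{\mathbf U}\mathbf z\|\ \le\ \tfrac32\sqrt{\mathbf z^\top\mathbf W\mathbf z}.\tag{10}$$

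Since $|\hat U_{il}|\le3/2$, this entry has at most $4d\hat D_i/\hat D_l$ possible values. Moreover,

$$\prod_{i<l}\frac{\hat D_i}{\hat D_l}=\prod_{i=1}^{d-1}\Big(\frac{\hat D_i}{\hat D_{i+1}}\Big)^{i(d-i)}\le(2H)^{N_2(d)}.$$

The permutation, $\hat{\mathbf D}$ and $\hat{\mathbf U}$ thus take $N_2(d)\log_2H+\mathcal O(d^2\log d+d\log\log T)$ bits per action. For large $T$, the whole rule takes at most $B_0+KN_2(d)\log_2H\le B$ bits.

*Regret.* In Step 4, add the bonus $(32d/H)\|\hat{\mathbf D}\hat{\mathbf U}\mathbf z\|$ to the rounded linear score. By (10), this bonus lies between $c_a(\mathbf x)$ and $6c_a(\mathbf x)+48d^{3/2}\tau/H$. Lemma 3 applies with $\kappa=6$ and $\gamma=48d^{3/2}\tau/H+1/T$. Taking $\tau=(H/T)^{1/3}$ gives, under (1),

$$\mathrm{regret}(T)\le(\Lambda+96d^{3/2})(T/H)^{2/3}+7\sqrt{\Lambda T}+2.$$

The failure of (1) adds at most 1 to the expected regret, which completes the proof. ∎
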